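\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{cor}[theo]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theo]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ve}{\varepsilon}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\pf}[1]{\medskip\noindent\textsc{Proof of #1} }
\newcommand{\QED}{\hfill $\Box$\medskip}

\begin{document}

\centerline{\Large On the Lower Tail Index of Aggregated Risks}
\vskip 0.6cm
\centerline{Claude. Autonomous unpublished manuscript}
\vskip 0.6cm

{\bf Abstract:} Let $X=RU$ be a random vector in $\R^d$, $d\ge2$, with positive radius $R$ and direction $U$. For a unit vector $v$ let $\kappa(v)$ be the index of regular variation at 0 of the aggregated risk $|\ip vX|$. We show that an even measurable function with values in $[0,\infty)$ arises in this way, for almost all $v$, if and only if it is almost everywhere constant or almost everywhere at least 1. Suppose further that $R$ is regularly varying at 0 with index $\gamma>1$ and has a finite moment of some positive order. If $R$ and $U$ are independent, then for almost every $v$ the index, if it exists, equals 1 or $\gamma$. We find the exact integrability threshold for this conclusion in terms of the density $c$ of $(R,U)$ with respect to the product of its marginals. It persists if $\exp(c(R,U)^\beta)$ is integrable for some $\beta>0$. If $x^\beta$ is replaced by any non-decreasing function of order $x^{o(1)}$, then every even measurable function with values in $[1,\gamma]$ occurs as the index almost everywhere.

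\medskip
{\it AMS subject classification:} Primary 60G70; Secondary 60E05, 28A75.

{\it Key words and phrases:} Lower tail asymptotics; risk aggregation; polar distributions; beta-product convolution; sample minima; prescribed projections; Marcinkiewicz integral.

\section{Introduction}
Let $X$ be a random vector in $\R^d$, $d\ge 2$, with $\PP\{X=0\}=0$, and write $X=RU$ with $R=\|X\|$ its Euclidean norm. Aggregating the components with weights $v\neq0$ leads to the random scaling model
\begin{equation}\label{model}
|\ip vX|=R\,|\ip vU| .
\end{equation}
The lower tail of \eqref{model} measures how often the weighted risks nearly cancel. If this tail is regularly varying at 0, we denote its index by $\kappa_X(v)$. A positive index is the shape parameter of the Weibull limit of the sample minima of \eqref{model}.

We call $X$ polar if $R$ and $U$ are independent. Let $R$ be regularly varying at 0 with index $\gamma$. For uniform $U$ the square of \eqref{model} is a beta-product convolution, and $\kappa_X\equiv\min(\gamma,1)$, see Hashorva (2010, 2013). Proposition 5.1 in Hashorva (2010) treats bivariate polar vectors whose angular distribution satisfies a local regular variation condition at points determined by $v$. There the index is the minimum of $\gamma$ and of local exponents, so that for one fixed $v$ any index in $(0,\gamma]$ is possible. Theorem 4.1 of the same paper gives a converse for spherical vectors: an index in $(0,1)$ is inherited by the radius.

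The aim of this paper is to find how far these results extend when the assumptions on $U$, and the independence of $R$ and $U$, are removed. We therefore study $\kappa_X$ as a function of the weights, up to null sets. For upper tails the corresponding function takes at most $d$ values, since the weights with $\EE\{|\ip vX|^p\}<\infty$ form a linear subspace. Lower tails behave differently, and we obtain three results.

First, a finite even measurable function $\kappa\ge0$ is almost everywhere the index function of some random vector exactly when it is constant or at least 1, almost everywhere. If the index exists for almost all weights and is below 1 on a set of positive measure, then the radius is regularly varying. So Hashorva's converse holds for arbitrary random vectors.

Second, for a polar vector with $\gamma>1$ the index, where it exists, is 1 or $\gamma$ for almost all weights. No assumption on the law of $U$ is needed.

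Third, and this is the main result, we determine how much dependence between $R$ and $U$ the second statement tolerates, provided that $R$ has a finite moment of some positive order. Let $c$ be the density of $(R,U)$ with respect to the product of its marginals, and let $\psi\ge1$ be non-decreasing. The condition $\EE\{\exp\psi(c(R,U))\}<\infty$ guarantees the statement if and only if
$$\limsup_{x\to\infty}\frac{\log\psi(x)}{\log x}>0 .$$
For all other $\psi$, any even measurable function with values in $[1,\gamma]$ occurs almost everywhere, and the law of $R$ can be prescribed as well.

We know of no earlier description of $\kappa_X$ for general random vectors. For upper tails, the passage from linear combinations to the vector is studied in Basrak et al.\ (2002), Hult and Lindskog (2006) and Boman and Lindskog (2009). Products with dependent factors are treated in Maulik et al.\ (2002) and Foug\`eres and Mercadier (2012). Our second result resembles the theorem of Marstrand (1964) that exact density exponents are integers, see also Foran (1998) and Kirchheim and Preiss (2002). That theorem concerns balls centred at points which are typical for the measure itself, whereas we deal with slabs whose normals are typical for Lebesgue measure. Our proofs borrow two geometric ideas. One is that a set with holes at sufficiently many scales is small (Koskela and Rohde (1997)), which we use through the Marcinkiewicz integral. The other, needed for $d\ge3$, is the Kakeya-type theorem on prescribed projections of Davies (1952) and Falconer (1986).

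The paper is organised as follows. Section 2 fixes notation and states the known results that we use. Section 3 describes all index functions, and Section 4 gives the dependence threshold. Section 5 has two applications to bivariate risks. Three lemmas and all proofs are in Section 6.

\section{Preliminaries}
Write $\Sp$ for the unit sphere of $\R^d$, $\sigma$ for the uniform distribution on it, and $e_1,\ldots,e_d$ for the standard basis. On $\Sp$, almost everywhere (a.e.) refers to $\sigma$. The distribution function (df) of $R$ is $H$, the law of $U$ is $G$, and
$$F_v(u)=\PP\{|\ip vX|\le u\},\qquad G_v(u)=\PP\{|\ip vU|\le u\}.$$
Note that $F_v\ge H$ when $\|v\|\le1$. The letter $K$ stands for positive constants which may change from line to line.

For $s\in[0,\infty)$ we write $F\in RV_s$ if $F$ is positive on $(0,\infty)$ and $F(tu)/F(u)\to t^s$ as $u\downarrow0$ for all $t>0$. A non-negative random variable is in $RV_s$ if its df is. Let $\cD_X$ be the set of $v\ne0$ such that $F_v\in RV_s$ for some $s=:\kappa_X(v)$. Both $\cD_X$ and $\kappa_X$ are Borel measurable and invariant under $v\mapsto tv$, $t\neq0$. We say that $X$ {\it has index function} $\kappa$ if $F_v\in RV_{\kappa(v)}$ for a.e.\ $v\in\Sp$.

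The following facts are in Bingham et al.\ (1987). A sum of two regularly varying functions is regularly varying with the smaller index. If a df $F$ is in $RV_s$, then $\log F(u)/\log u\to s$ as $u\downarrow0$. For $\delta>0$ and all small $u$ it satisfies Potter's bounds
\begin{equation}\label{potter0}
(1-\delta)t^{s+\delta}\le F(tu)/F(u)\le(1+\delta)t^{s-\delta},\qquad t\in(0,1].
\end{equation}
Consequently, for $a<s<b$ there is $K$ such that
\begin{equation}\label{potter}
F(tu)\le Kt^aF(u)\quad(t,u\in(0,1]),\qquad F(tu)\le Kt^bF(u)\quad(t\ge1,\ u>0).
\end{equation}
If $Z\in RV_s$ is independent of $T>0$ and $\EE\{T^{-b}\}<\infty$ for some $b>s$, then by the lemma of Breiman (1965)
\begin{equation}\label{breiman}
\PP\{TZ\le u\}=(1+o(1))\,\EE\{T^{-s}\}\,\PP\{Z\le u\},\qquad u\downarrow0.
\end{equation}

Let $B_{\alpha,\beta}$ denote a beta random variable independent of everything else. Whatever the law of $X$, averaging over the weights gives a beta scaling of the radius:
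\begin{equation}\label{average}
Q(u):=\int_{\Sp}F_v(u)\,\sigma(dv)=\PP\Bigl\{R\sqrt{B_{1/2,(d-1)/2}}\le u\Bigr\}.
\end{equation}
The case of a constant vector $\omega\in\Sp$ shows that
\begin{equation}\label{slab}
\sigma\{v:|\ip v\omega|\le t\}\le Kt,\qquad t>0.
\end{equation}
By Theorem 4.1 c) in Hashorva (2010), applied to $R^2$,
\begin{equation}\label{converse}
Q\in RV_\gamma\ \text{ with }\gamma\in(0,1)\quad\Longrightarrow\quad H\in RV_\gamma .
\end{equation}
This also follows from Theorem 2.3 and Remark 2.4 in Jacobsen et al.\ (2009), because the Mellin transform of a beta law has no zeros in its half-plane of convergence.

Finally we state the two geometric results. If $E\subset\R$ is compact, then the Marcinkiewicz integral satisfies
\begin{equation}\label{marc}
\int_{-1}^1 t^{-2}\,{\rm dist}(x+t,E)\,dt<\infty\qquad\text{for Lebesgue almost every }x\in E,
\end{equation}
see Chapter I of Stein (1970). The next theorem is due to Davies (1952), in dual form, for $m=2$, and to Falconer (1986) in general. See also Section 4 of Falconer et al.\ (2015).

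\medskip\noindent{\bf Theorem A.} {\it For every Borel set $\mathcal A\subset\R^m$, $m\ge2$, there is a Borel set $E\subset\R^m$ such that, for almost every line $\ell$ through the origin, the orthogonal projection of $E$ onto $\ell$ differs from $\mathcal A\cap\ell$ by a set of length zero.}

\section{Index Functions of Aggregated Risks}
We begin with the restrictions which hold for any dependence between $R$ and $U$.

\begin{theo}\label{th:general}
a) If $H\in RV_\gamma$, $\gamma\in[0,\infty)$, then $\min(\gamma,1)\le\kappa_X(v)\le\gamma$ for a.e.\ $v\in\cD_X\cap\Sp$.

b) Let $H$ be arbitrary. If $X$ has an index function $\kappa$ and $\sigma\{\kappa<1\}>0$, then there is $\gamma\in[0,1)$ such that $\kappa=\gamma$ a.e.\ and $H\in RV_\gamma$.
\end{theo}

Statement b) extends \eqref{converse} from spherical to arbitrary random vectors. It assumes neither uniformity in $v$ nor any relation between the slowly varying factors of different $F_v$. It turns out to be the only obstruction.

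\begin{theo}\label{th:all}
An even measurable function $\kappa:\Sp\to[0,\infty)$ is the index function of some random vector in $\R^d$ if and only if $\kappa$ is a.e.\ constant or $\kappa\ge1$ a.e.
\end{theo}

\noindent{\bf Example 1.} There is a random vector with $|\ip vX|\in RV_{1+v_1^2}$ for a.e.\ $v\in\Sp$. For no $\ve\in(0,1)$ is there one with $|\ip vX|\in RV_{1-\ve+v_1^2}$ for a.e.\ $v\in\Sp$.

\section{Lower Tail Asymptotics under Weak Dependence}
We now fix the radial df $H\in RV_\gamma$. If $\gamma\le1$, then Theorem \ref{th:general} a) already determines the index, so we take $\gamma>1$.

Let $\psi:[0,\infty)\to[1,\infty)$ be non-decreasing. Denote by $\cP(H,\psi)$ the class of random vectors $X=RU$ such that $R$ has df $H$, the law of $(R,U)$ has a density $c$ with respect to $H\otimes G$, and
$$\EE\{\exp\psi(c(R,U))\}<\infty .$$
The law $G$ is unrestricted. Polar vectors have $c\equiv1$, so those with radial df $H$ belong to each of these classes. Set
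$$\theta(\psi)=\limsup_{x\to\infty}\frac{\log\psi(x)}{\log x}\in[0,\infty].$$

\begin{theo}\label{th:rigid}
Let $H\in RV_\gamma$, $\gamma\in(1,\infty)$, and $X\in\cP(H,\psi)$. Assume either that $c$ is bounded, or that $\theta(\psi)>0$ and $\EE\{R^\ve\}<\infty$ for some $\ve>0$. Then $\kappa_X(v)\in\{1,\gamma\}$ for a.e.\ $v\in\cD_X\cap\Sp$.
\end{theo}

If $\theta(\psi)=0$, then no restriction remains beyond Theorem \ref{th:general} a).

\begin{theo}\label{th:flex}
Let $H\in RV_\gamma$, $\gamma\in(1,\infty)$, and $\theta(\psi)=0$. Every even measurable function $\kappa:\Sp\to[1,\gamma]$ is the index function of some $X\in\cP(H,\psi)$. This vector can be chosen such that $U$ is discrete and the law of $U$ given $R\le u$ converges in total variation as $u\downarrow0$.
\end{theo}

Thus even multivariate regular variation of $X$ at the origin does not restrict the index function further. The null set in the definition of an index function cannot be dropped from Theorem \ref{th:flex}, for the following reason.

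\begin{prop}\label{pr:meagre}
If $H\in RV_\gamma$, then $\{v\in\cD_X\cap\Sp:1<\kappa_X(v)<\gamma\}$ is of first Baire category in $\Sp$.
\end{prop}

\noindent{\bf Example 2.} Let $R$ be distributed as the norm of a standard Gaussian vector, so that $\gamma=d$. If $\EE\{\exp(c(R,U)^\beta)\}<\infty$ for some $\beta>0$, then an index other than 1 or $d$ occurs only on a null set of weights. This covers dependence of Farlie--Gumbel--Morgenstern type, where $c(r,\omega)=1+\phi_1(r)\phi_2(\omega)$ with bounded $\phi_1,\phi_2$. On the other hand, take $\psi(x)=\exp\sqrt{\log(1+x)}$ in Theorem \ref{th:flex}. We obtain a vector with the same radial law and index function $1+(d-1)v_1^2$, for which all moments of $c(R,U)$ are finite.

\begin{remark}
Two questions are not settled here. We do not determine the threshold when $R$ has no finite moment of positive order. For $d\ge3$ we do not determine which functions with values in $\{1,\gamma\}$ occur in Theorem \ref{th:rigid}. Both constants occur, for uniform and for constant $U$ respectively, and the case $d=2$ is settled in Proposition \ref{pr:polar}.
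\end{remark}

\section{Applications}
In this section $d=2$, and $H\in RV_\gamma$ with $\gamma\in(1,\infty)$.

\subsection{Minima of Aggregated Risks}
Let $X_1,X_2,\ldots$ be independent copies of $X$. Put $M_n(v)=\min_{j\le n}|\ip v{X_j}|$ and $u_n(v)=\inf\{u:F_v(u)\ge1/n\}$. Corollary 5.2 in Hashorva (2010) concerns independent Weibull limits with one common shape parameter. With slight dependence between $R$ and $U$, the shape can be prescribed separately for almost every choice of weights.

\begin{cor}\label{cor:min}
Let $\theta(\psi)=0$, and let $\kappa:\Sp\to[1,\gamma)$ be even and measurable. There are $X\in\cP(H,\psi)$ and a set $V$ with $\sigma(V)=1$ such that, for pairwise non-parallel $v_1,\ldots,v_m\in V$,
$$\Bigl(\frac{M_n(v_1)}{u_n(v_1)},\ldots,\frac{M_n(v_m)}{u_n(v_m)}\Bigr)\stackrel d\to(\mathcal M_1,\ldots,\mathcal M_m),\qquad n\to\infty,$$
where the $\mathcal M_i$ are independent and $\PP\{\mathcal M_i>x\}=\exp(-x^{\kappa(v_i)})$, $x>0$.
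\end{cor}

\subsection{Two Risks with a Polar Representation}
The aggregated risk in Hashorva (2010) is
$$Y_\rho=\rho T_1RS+\sqrt{1-\rho^2}\,T_2R\sqrt{1-S^2},\qquad\rho\in(-1,1),$$
where the signs $T_1,T_2$, the radius $R$ and the factor $S\in(0,1)$ are independent. Thus $|Y_\rho|$ is \eqref{model} for a polar vector and $v=(\rho,\sqrt{1-\rho^2})$. By Theorem \ref{th:rigid}, whatever the law of $S$, the set of $\rho$ for which $|Y_\rho|$ is regularly varying at 0 with an index outside $\{1,\gamma\}$ has Lebesgue measure zero. For general bivariate polar vectors we have a complete description.

\begin{prop}\label{pr:polar}
An even measurable function $\kappa:\Sp\to[0,\infty)$ is the index function of a bivariate polar vector with radial df $H$ if and only if $\kappa\in\{1,\gamma\}$ a.e.
\end{prop}

\section{Further Results and Proofs}
The examples are assembled from three lemmas. The first shows that countable infima of index functions can be realised by mixing. In it, $\kappa_j(v)=\infty$ means that $F_v^{(j)}(u)=O(u^T)$ as $u\downarrow0$ for every $T$.

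\begin{lem}\label{lem:mix}
Let $X^{(j)}$, $j\ge1$, be random vectors with index functions $\kappa_j:\Sp\to[0,\infty]$, and suppose that the dfs $F_v^{(j)}$ of $|\ip v{X^{(j)}}|$ are positive on $(0,\infty)$. Assume that $\kappa=\inf_j\kappa_j<\infty$ a.e. Given $\ve_j>0$, there is a summable sequence $a_j\in(0,\ve_j]$ such that $\sum_ja_jF_v^{(j)}\in RV_{\kappa(v)}$ for a.e.\ $v$.
\end{lem}

\pf{Lemma \ref{lem:mix}} Put $S_v^{(j)}=F_v^{(1)}+\cdots+F_v^{(j)}$ and $k_j=\min_{i\le j}\kappa_i$. Then $S_v^{(j)}\in RV_{k_j(v)}$ for a.e.\ $v$ with $k_j(v)<\infty$. Let $t_1,t_2,\ldots$ enumerate the rationals in $(0,1)$. By Egorov's theorem we can choose $u_j>0$, and then $m_j\in(0,1]$, such that outside a set of measure $2^{-j}$ we have $F_v^{(1)}(u_j)\ge m_j$ and, if $k_j(v)<\infty$,
$$\bigl|S_v^{(j)}(t_iu)/S_v^{(j)}(u)-t_i^{k_j(v)}\bigr|\le1/j,\qquad i\le j,\quad u\le u_j .$$
Set $q_j=2^{-j}\min(m_j/j,\ve_1,\ldots,\ve_j)$ and $a_i=\sum_{j\ge i}q_j\le\ve_i$. Then $\sum_ia_i\le1$ and
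$$\Phi_v:=\sum_ia_iF_v^{(i)}=\sum_jq_jS_v^{(j)}.$$
By the Borel--Cantelli lemma, a.e.\ $v$ lies in only finitely many of the exceptional sets. Fix such a $v$ and $t=t_i$. Take $J\ge i$ so large that $k_J(v)<\infty$ and $v$ is not exceptional for any $j>J$. We split the last sum into three parts.

The terms with $j\le J$ add up to a function in $RV_{k_J(v)}$. For $j>J$ and $u\le u_j$, the ratio $S_v^{(j)}(tu)/S_v^{(j)}(u)$ is within $1/J+t^{\kappa(v)}-t^{k_J(v)}$ of $t^{\kappa(v)}$. For $j>J$ and $u>u_j$ we have
$$q_jS_v^{(j)}(u)\le2^{-j}m_j\le2^{-j}F_v^{(1)}(u)\le2^{-j}\Phi_v(u)/q_1 .$$
Hence
$$\limsup_{u\downarrow0}\bigl|\Phi_v(tu)/\Phi_v(u)-t^{\kappa(v)}\bigr|\le1/J+t^{\kappa(v)}-t^{k_J(v)}+2^{-J}/q_1 .$$
The right side tends to 0 as $J\to\infty$. Monotonicity of $\Phi_v$ extends the limit to all $t$. \QED

For $L\subset\Sp$ let $L^\perp$ be the set of $v\in\Sp$ which are orthogonal to {\it at least one} point of $L$. If $d\ge3$, then mass placed at a single direction affects a whole great sphere of weights. The second lemma allows us nevertheless to confine the effect to a given set.

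\begin{lem}\label{lem:cover}
If $V=-V\subset\Sp$ is measurable and $\sigma(V)>0$, then there are non-empty compact sets $L_1,L_2,\ldots\subset\Sp$ such that $\bigcup_jL_j^\perp$ differs from $V$ by a null set.
\end{lem}

\pf{Lemma \ref{lem:cover}} We may assume that $V$ is Borel. We first find a Borel set $L$ such that $L^\perp$ differs from $V$ by a null set. For $d=2$, rotate $V$ by a right angle. For $d\ge3$, apply Theorem A with $m=d-1$ to
$$\mathcal A=\bigl\{t\xi:\ \xi\in\R^m,\ \|\xi\|=1,\ t\ne0,\ (\xi,-t)/\sqrt{1+t^2}\in V\bigr\}.$$
Since $V=-V$, the two representations $t\xi=(-t)(-\xi)$ give the same condition. With the resulting set $E$ put $L=\{(x,1)/\|(x,1)\|:x\in E\}$. The vector $(\xi,-t)$ is orthogonal to a point of $L$ exactly when $t\xi$ lies in the projection of $E$ onto $\R\xi$. The set $L^\perp$ is analytic, hence measurable, and by Fubini's theorem it differs from $V$ by a null set.

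The Jankov--von Neumann selection theorem (Kechris (1995)) gives a $\sigma$-measurable map $f:L^\perp\to L$ with $\ip v{f(v)}=0$. By Lusin's theorem, almost all of $L^\perp$ is covered by non-empty compact sets $V_j\subset L^\perp$ on which $f$ is continuous. The sets $L_j=f(V_j)$ are compact, and $V_j\subset L_j^\perp\subset L^\perp$. \QED

The third lemma is the basic construction. We place atoms of mass at most of order $e^{-sn}$ on directions with spacing about $e^{-n}$. For a typical $v$, the contribution of the $n$th generation of atoms fluctuates with $n$ by powers of $n$. We spread the logarithm of the radius over a window much longer than $\log n$, which smooths out these fluctuations. The windows are given by integers $w_n\ge0$ with
\begin{equation}\label{window}
0\le w_{n+1}-w_n\le1,\qquad w_n\le\sqrt n,\qquad w_n/\log n\to\infty .
\end{equation}

\begin{lem}\label{lem:block}
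Let $s>1$, let $L\subset\Sp$ be compact and non-empty, and assume \eqref{window}. There are disjoint non-empty finite sets $\Omega_n\subset\Sp$, $n\ge n_0$, and a random pair $(A,W)$ with the following properties.

a) $W$ takes values in $\Omega=\bigcup_n\Omega_n$, each with positive probability, and $\PP\{W\in\Omega_n\}\le Kn^{d-1}e^{-(s-1)n}$. On $\{W\in\Omega_n\}$ we have $e^{-3w_n}\le A\le e^{-w_n}$.

b) For a.e.\ $v\notin L^\perp$, the variable $|\ip vW|$ is bounded away from 0.

c) For a.e.\ $v\in L^\perp$, we have $A|\ip vW|\in RV_s$.

\noindent The set $\Omega$ can be chosen to avoid any given countable set.
\end{lem}

\pf{Lemma \ref{lem:block}} Put $\tau=(d+1)s+2$ and $\eta_n=\tau(\log n)/w_n$, so that $\eta_n\to0$. Choose $n_0\ge2\sqrt d$ such that $w_n\ge1$ and $\eta_n\le1$ for $n\ge n_0$.

{\it Step 1: the directions.} Let $z$ run through a $1/n$-net of $\Sp$ with at most $Kn^{d-1}$ points, and consider the points
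$$z+je^{-n}e_i,\qquad 1\le i\le d,\quad j\in\mathbb Z,\quad |j|e^{-n}\le\sqrt d/n .$$
Their norms are at least $1/2$. Normalise them, and then move each by at most $e^{-n}$ within $\Sp$, so that the resulting sets $\Gamma_n$ are disjoint and avoid the given countable set. We have $|\Gamma_n|\le Kn^{d-1}e^n$. Moreover, for orthogonal $v,\omega_0\in\Sp$ there is $\omega\in\Gamma_n$ with
\begin{equation}\label{net}
\|\omega-\omega_0\|\le3d/n,\qquad|\ip v\omega|\le3e^{-n}.
\end{equation}
To see this, take $z$ within $1/n$ of $\omega_0$ and $i$ with $|v_i|\ge1/\sqrt d$. Round $-\ip vz/v_i$ towards 0 to a multiple $je^{-n}$. The point $z+je^{-n}e_i$ is within $(1+\sqrt d)/n$ of $\omega_0$, and its inner product with $v$ is at most $e^{-n}$ in modulus. Normalising at most doubles both bounds, and the final move adds at most $e^{-n}$.

Define $\Sigma_n(v)=\sum_{\omega\in\Gamma_n}(e^n|\ip v\omega|)^{-s}$. We claim that for a.e.\ $v$
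\begin{equation}\label{dioph}
\Sigma_n(v)<\infty\ \text{ for all }n,\qquad\Sigma_n(v)\le n^{(d+1)s}\ \text{ for all large }n.
\end{equation}
The first part is clear. For the second let $t=e^{-n}n^{-d-1}$. By \eqref{slab}, the set of $v$ with $|\ip v\omega|\le t$ for some $\omega\in\Gamma_n$ has measure at most $Kn^{-2}$. Again by \eqref{slab}, the integral of $\Sigma_n$ over the complement is at most $K|\Gamma_n|e^{-sn}t^{1-s}\le Kn^{(d+1)s-2}$. Markov's inequality and the Borel--Cantelli lemma give \eqref{dioph}.

{\it Step 2: the law of $(A,W)$.} Let $\Omega_n$ consist of the points of $\Gamma_n$ within distance $3d/n$ of $L$. It is non-empty by \eqref{net}. The Lipschitz function
$$\chi_n(x)=\max\bigl(e^{-\eta_n|x-2w_n|}-n^{-\tau},\,0\bigr)$$
is positive exactly on $(w_n,3w_n)$, and there $|\chi_n'|=\eta_n(\chi_n+n^{-\tau})$ except at $2w_n$. With a normalising constant $K_1$, set
$$\PP\{W=\omega,\ -\log A\in dx\}=K_1e^{-s(n+x)}\chi_n(x)\,dx,\qquad\omega\in\Omega_n,\quad n\ge n_0 .$$
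Each $\omega\in\Omega_n$ has mass at most $K_1e^{-sn}$, so the normalisation is possible and a) holds. If $v\notin L^\perp$, then $\min_{\omega\in L}|\ip v\omega|>0$. Hence $|\ip v\omega|$ is bounded away from 0 outside a finite subset of $\Omega$, and b) follows from \eqref{dioph}.

{\it Step 3: regular variation.} Fix $v\in L^\perp$ satisfying \eqref{dioph}. Put $\ell_\omega=-\log|\ip v\omega|\in[0,\infty)$ and $Z=A|\ip vW|$. Then $-\log Z$ has density $K_1e^{-sy}g(y)$, where
$$g=\sum_{n\ge n_0}g_n,\qquad g_n(y)=\sum_{\omega\in\Omega_n}e^{s(\ell_\omega-n)}\chi_n(y-\ell_\omega).$$
Each $g_n$ has compact support contained in $[w_n,\infty)$. So the sum is locally finite, $g$ is locally Lipschitz, and $\bar\eta(y):=\sup\{\eta_n:g_n(y)>0\}$ tends to 0 as $y\to\infty$ (with $\sup\emptyset=0$). For almost every $y$,
\begin{equation}\label{deriv}
|g'(y)|\le\bar\eta(y)\Bigl(g(y)+\sum_nn^{-\tau}\Sigma_n(v)\Bigr),
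\end{equation}
and the series converges by \eqref{dioph}.

Next we bound $g$ from below. The sequence $n+2w_n$ has increments between 1 and 3. So for each large $y$ there is a large $n$ with $|y-n-2w_n|\le2$. Since $v\in L^\perp$, \eqref{net} provides $\omega\in\Omega_n$ with $\zeta:=\ell_\omega-n\ge-\log3$. By \eqref{dioph} we have $\zeta\le(d+1)\log n$, and therefore $e^{-\eta_n(2+|\zeta|)}=n^{-o(1)}\ge2n^{-\tau}$. As $\eta_n\le1<s$, this single term gives
$$g(y)\ge\tfrac12e^{s\zeta-\eta_n(2+|\zeta|)}\ge\tfrac12e^{-2}3^{-s-1}.$$
Together with \eqref{deriv}, this shows that $(\log g)'(y)\to0$. Thus $g(-\log u)$ is slowly varying at 0. The density of $Z$ is $K_1u^{s-1}g(-\log u)$, and Karamata's theorem yields $Z\in RV_s$. \QED

\pf{Theorem \ref{th:general}} By \eqref{average}, Markov's inequality and the Borel--Cantelli lemma, for a.e.\ $v\in\Sp$ and all large $n$
\begin{equation}\label{sandwich}
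H(e^{-n})\le F_v(e^{-n})\le n^2Q(e^{-n}).
\end{equation}

a) The first inequality gives $\kappa_X(v)\le\gamma$. For $0<a<\min(\gamma,1)$, \eqref{slab} gives $Q(u)\le K\EE\{R^{-a}\}u^a$, and the expectation is finite. So the second inequality gives $\kappa_X(v)\ge a$.

b) There are $b<1$ and $K$ such that the second bound in \eqref{potter} holds for all $F_v$ with $v$ in a set of positive measure. Integrating $H(tu)\le F_v(tu)\le Kt^bF_v(u)$ over this set, we get
$$H(tu)\le Kt^bQ(u),\qquad t\ge1,\quad u>0 .$$
By \eqref{slab} it follows that, for $M\ge1$,
\begin{equation}\label{far}
\int_{\Sp}\PP\{|\ip vX|\le u,\ R>Mu\}\,\sigma(dv)\le K\sum_{j\ge0}\frac{H(2^{j+1}Mu)}{2^jM}\le KM^{b-1}Q(u).
\end{equation}
So $v\mapsto F_v(u)/Q(u)$ is the sum of a function bounded by $KM^b$ and a function of $L^1$-norm at most $KM^{b-1}$. These functions, indexed by $u>0$, are therefore uniformly integrable. From \eqref{far} we also get
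\begin{equation}\label{QH}
(1-KM^{b-1})Q(u)\le H(Mu).
\end{equation}
Fix $M$ with $KM^{b-1}\le1/2$. For a.e.\ $v$ and every $v'\in\Sp$, \eqref{sandwich} and \eqref{QH} give $F_v(e^{-n})\le2n^2F_{v'}(Me^{-n})$ for large $n$. Hence $\kappa(v)\ge\kappa(v')$ for almost all pairs, and $\kappa$ is a.e.\ equal to a constant $\gamma<1$. For $t\in(0,1)$, uniform integrability now yields
$$\Bigl|\frac{Q(tu)}{Q(u)}-t^\gamma\Bigr|\le\int_{\Sp}\Bigl|\frac{F_v(tu)}{F_v(u)}-t^\gamma\Bigr|\frac{F_v(u)}{Q(u)}\,\sigma(dv)\to0,\qquad u\downarrow0 .$$
Thus $Q\in RV_\gamma$. If $\gamma>0$, apply \eqref{converse}. If $\gamma=0$, then $H\le Q$ and \eqref{QH} with arbitrarily large $M$ give $H(u)/Q(u)\to1$. \QED

\pf{Theorem \ref{th:all}} Necessity is Theorem \ref{th:general} b). A constant $\gamma$ is the index function of $Re_1$ with $R\in RV_\gamma$.

Let $\kappa\ge1$ a.e. Apply Lemma \ref{lem:cover} to $\{\kappa\le s\}$ for every rational $s>1$ for which this set has positive measure. We obtain a sequence of pairs $(s_j,L_j)$ with
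$$\kappa(v)=\inf\{s_j:v\in L_j^\perp\}\qquad\text{for a.e.\ }v .$$
Let $(A_j,W_j)$ be given by Lemma \ref{lem:block} for $s_j$, $L_j$ and $w_n=\lfloor\sqrt n\rfloor$, and put $X^{(j)}=A_jW_j$. For $u<1$ the event $A_j\le u$ requires $W_j\in\Omega_n$ with $n\ge(\log u)^2/9$. So its probability is positive and $O(u^T)$ for every $T$. Hence $X^{(j)}$ has index $s_j$ a.e.\ on $L_j^\perp$, and index $\infty$ a.e.\ elsewhere. By Lemma \ref{lem:mix}, the mixture of the $X^{(j)}$ with probabilities $a_j/\sum_ia_i$ has index function $\kappa$. \QED

\pf{Theorem \ref{th:rigid}} Write $C=c(R,U)$. We claim that there are $p\ge1$ and an infinite set $\mathcal N$ of integers such that for each $n\in\mathcal N$ we can find $N,M\in[1,n^p]$ with
\begin{equation}\label{NM}
\PP\{C>N\}\le e^{-n^2},\qquad N\,\PP\{R>M\}\le1/2 .
\end{equation}
If $c$ is bounded, then constants $N,M$ will do. Otherwise there are $\beta>0$ and arbitrarily large $N$ with $\psi(N)\ge2N^\beta$. For such large $N$, Markov's inequality gives $\PP\{C>N\}\le\exp(-N^\beta)$. We then take $n=\lfloor N^{\beta/2}\rfloor$ and $M=(2N\EE\{R^\ve\})^{1/\ve}$. This proves the claim.

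Fix $1<a<b<b'<\gamma$. Choose $q$, and then $\delta>0$, such that
\begin{equation}\label{constants}
q>p,\qquad q(b'-b)>p(1+b),\qquad\delta<\min\Bigl(b-a,\frac{a-1}{8q}\Bigr).
\end{equation}
For $s\in[a,b-\delta]$ and $K_0\ge1$, let $\cE$ be the Borel set of $v\in\R^d$ with $0<\|v\|\le1$ such that
\begin{equation}\label{uniform}
F_v(tu)\le K_0t^sF_v(u)\quad(t,u\in(0,1]),\qquad F_v(tu)\le K_0t^{s+\delta}F_v(u)\quad(t\ge1,\ u>0).
\end{equation}
By \eqref{potter}, countably many such sets cover the points of the unit ball at which $a<\kappa_X<b$. In view of Theorem \ref{th:general} a), it is enough to show that $\cE$ has Lebesgue measure zero. Suppose that it does not, and replace it by a compact subset of positive measure.

Below, $n\in\mathcal N$ is large, $\Lambda=n^q$, $\eta=n^{-1/4}$ and $u\in[e^{-2n},e^{-n}]$. The constants $K$ do not depend on $n$, $u$ or the points of $\cE$. For $v\in\cE$ and $r\ge e^{-3n}$ we have $F_v(r)\ge H(e^{-3n})\ge8e^{-n^2}$.

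{\it Step 1: only $O(\log n)$ angular scales contribute to $F_v(u)$.} Let $v\in\cE$. Splitting according to $R\le M$ and $C\le N$, and using \eqref{NM}, we obtain $G_v(r)\le F_v(Mr)+G_v(r)/2+e^{-n^2}$. Hence
\begin{equation}\label{GF}
G_v(r)\le4F_v(Mr),\qquad r\ge e^{-3n}.
\end{equation}
In particular $G_v(u/\Lambda)\le Kn^{p-q}F_v(u)$ by \eqref{uniform}. Since $H(x)\le Kx^{b'}$, a dyadic decomposition gives
\begin{align*}
\PP\{|\ip vX|\le u,\ |\ip vU|>\Lambda u\}
&\le e^{-n^2}+N\sum_{j\ge0}H(2^{-j}/\Lambda)\,G_v(2^{j+1}\Lambda u)\\
&\le\bigl(1/8+KNM^b\Lambda^{b-b'}\bigr)F_v(u).
\end{align*}
By \eqref{constants}, both $n^{p-q}$ and $NM^b\Lambda^{b-b'}$ tend to 0. Consequently
\begin{equation}\label{local}
\PP\{|\ip vX|\le u,\ u/\Lambda<|\ip vU|\le\Lambda u\}\ge F_v(u)/2 .
\end{equation}

{\it Step 2: comparison of nearby weights.} Let $v,v'\in\cE$ with $\|v-v'\|\le r:=2d\Lambda u$. Suppose that $|\ip{v'}X|\le Mr$. If $R\le M$, then $|\ip vX|\le2Mr$. If $R>M$, then $|\ip vU|\le2r$. So \eqref{GF} gives
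$$F_{v'}(Mr)\le F_v(2Mr)+G_v(2r)\le5F_v(2Mr).$$
Put $\lambda=Mr/u\le2dn^{2q}$, and note that $\lambda u\le1$. Applying \eqref{uniform} at $v'$ and at $v$, we find
\begin{equation}\label{compare}
F_{v'}(\eta u)\le5K_0^2(\eta/\lambda)^s(2\lambda)^{s+\delta}F_v(u)\le K\eta^an^{2q\delta}F_v(u).
\end{equation}

{\it Step 3: a range of scales without holes.} For $v\in\cE$ let $\Delta_i(t)$ be the distance from $t$ to the compact set $\{t':v+t'e_i\in\cE\}$. By \eqref{marc} and Fubini's theorem we can fix $v\in\cE$, independently of $n$, with
$$I:=\sum_{i=1}^d\int_{-1}^1t^{-2}\Delta_i(t)\,dt<\infty .$$
Call $u$ good if $\Delta_i(t)\le\eta|t|/4$ for all $i$ and all $t$ with $u/\Lambda\le|t|\le d\Lambda u$. If this fails at $i$ and $t$, then $\Delta_i\ge\eta|t|/8$ on the interval of radius $\eta|t|/8$ about $t$, because $\Delta_i$ is 1-Lipschitz. So if $u$ is not good, the range $u/(2\Lambda)\le|t|\le2d\Lambda u$ contributes at least $\eta^2/K$ to $I$. There are at least $n/(K\log n)$ values of $u\in[e^{-2n},e^{-n}]$ whose ranges are disjoint. Since $n\eta^2/\log n\to\infty$, a good $u$ exists for every large $n$. Fix one.

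{\it Step 4: covering.} Consider the numbers $t_0=\pm(1+\eta/4)^ju/\Lambda$, $j\ge0$, of modulus at most $d\Lambda u$. For each of them and each $i$, choose a point $v+t'e_i\in\cE$ with $|t'-t_0|\le\eta|t_0|/4$. This gives a set $\mathcal V\subset\cE$ of at most $K\eta^{-1}\log n$ points, all within $2d\Lambda u$ of $v$. For each $i$ and each $t$ with $u/\Lambda\le|t|\le d\Lambda u$, it contains a point $v+t'e_i$ with $|t'-t|\le\eta|t|$.

On the event in \eqref{local}, choose $i$ with $|U_i|\ge1/d$ and put $t=-\ip vU/U_i$. Then $u/\Lambda\le|t|\le d\Lambda u$, and the corresponding point $v'=v+t'e_i\in\mathcal V$ satisfies
$$|\ip{v'}X|=R\,|U_i|\,|t'-t|\le\eta\,|\ip vX|\le\eta u .$$
Therefore \eqref{local} and \eqref{compare} give
$$\frac12\le\sum_{v'\in\mathcal V}\frac{F_{v'}(\eta u)}{F_v(u)}\le Kn^{2q\delta-(a-1)/4}\log n .$$
By \eqref{constants} the right side tends to 0 along $\mathcal N$, which is a contradiction. \QED

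\pf{Theorem \ref{th:flex}} {\it Step 1: the windows.} Let $\tilde w_n$ be the largest integer $w\in[0,\sqrt n]$ with $\psi(e^{4\gamma w})\le\sqrt n$, and let $\tilde w_n=0$ if there is none. This sequence is non-decreasing. Since $\theta(\psi)=0$, for every $T$ we have $\psi(n^T)\le\sqrt n$ for large $n$, so $\tilde w_n/\log n\to\infty$. Define $w_n=\min_{1\le m\le n}(\tilde w_m+n-m)$. Then $w_{n+1}=\min(w_n+1,\tilde w_{n+1})$ and $\min(n/2,\tilde w_{\lceil n/2\rceil})\le w_n\le\tilde w_n$. Thus \eqref{window} holds, and for large $n$
\begin{equation}\label{psiw}
1/H(e^{-3w_n})\le e^{4\gamma w_n},\qquad\psi(e^{4\gamma w_n})\le\sqrt n .
\end{equation}

{\it Step 2: adapting the construction to $H$.} Let $s\in(1,\gamma)$, let $L$ be compact and non-empty, and take $(A,W)$ from Lemma \ref{lem:block}. Given $(A,W)$, let $R'$ have the law $H$ conditioned on $(0,A]$. With $\pi_\omega=\PP\{W=\omega\}$ we have
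$$\PP\{W=\omega,\ R'\in dr\}=f_\omega(r)\,dH(r),\qquad f_\omega(r)=\EE\Bigl\{\frac{\mathbf 1(W=\omega,\ A\ge r)}{H(A)}\Bigr\}.$$
The function $f_\omega$ is non-increasing, and $f_\omega(0+)\le\pi_\omega/H(e^{-3w_n})$ for $\omega\in\Omega_n$. We claim that
\begin{equation}\label{cost}
\mu:=\sum_{\omega\in\Omega}f_\omega(0+)\exp\psi\bigl(f_\omega(0+)/\pi_\omega\bigr)<\infty .
\end{equation}
Indeed, by Lemma \ref{lem:block} a) and \eqref{psiw}, the set $\Omega_n$ contributes at most $Kn^{d-1}\exp(-(s-1)n+(4\gamma+1)\sqrt n)$ for large $n$. In particular $\EE\{1/H(A)\}=\sum_\omega f_\omega(0+)<\infty$.

With $Z=A|\ip vW|$, the df of $R'|\ip vW|$ is
\begin{equation}\label{Phi}
\Phi_v(u)=\EE\Bigl\{\frac{H(A\min(1,u/Z))}{H(A)}\Bigr\}.
\end{equation}
For a.e.\ $v\notin L^\perp$, Lemma \ref{lem:block} b) and dominated convergence give
$$\Phi_v(u)/H(u)\to\EE\{|\ip vW|^{-\gamma}/H(A)\}\in(0,\infty),\qquad u\downarrow0,$$
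so that $\Phi_v\in RV_\gamma$.

For a.e.\ $v\in L^\perp$ we have $Z\in RV_s$. Let $0<\delta<\gamma-s$. By \eqref{potter0} there is $r_0>0$ such that on $\{A\le r_0\}$ the integrand in \eqref{Phi} lies between
$$(1-\delta)\min(1,u/Z)^{\gamma+\delta}\qquad\text{and}\qquad(1+\delta)\min(1,u/Z)^{\gamma-\delta}.$$
On $\{A>r_0\}$ the direction $W$ takes finitely many values, so $Z$ is bounded away from 0. There all three expressions are uniformly $O(u^{\gamma-\delta})=o(\PP\{Z\le u\})$. For $b>s$, \eqref{breiman} gives
$$\EE\{\min(1,u/Z)^b\}=\PP\{B_{b,1}Z\le u\}=(1+o(1))\frac b{b-s}\PP\{Z\le u\}.$$
Letting $\delta\downarrow0$, we get $\Phi_v(u)/\PP\{Z\le u\}\to\gamma/(\gamma-s)$. Thus $R'W$ has the index function which equals $s$ on $L^\perp$ and $\gamma$ elsewhere.

{\it Step 3: assembling the vector.} If $\kappa=\gamma$ a.e., take $X=Re_1$. Otherwise apply Lemma \ref{lem:cover} to those sets $\{\kappa\le s\}$, with $s\in(1,\gamma)$ rational, which have positive measure. This gives a sequence of pairs $(s_j,L_j)$. Carry out Step 2 for each pair in turn, choosing the sets of directions $\Omega^{(j)}$ disjoint from each other and from $\{e_1\}$. The infimum of the resulting index functions is $\kappa$ a.e. Let $\mu_j$ and $\Phi_v^{(j)}$ be the quantities \eqref{cost} and \eqref{Phi} for the $j$th pair. Lemma \ref{lem:mix} provides $a_j\in(0,2^{-j-1}/\mu_j]$ with $\sum_ja_j\Phi_v^{(j)}\in RV_{\kappa(v)}$ a.e.

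Let $R$ have df $H$, and define $U$ by
$$\PP\{U=\omega\mid R=r\}=a_jf_\omega(r),\qquad\omega\in\Omega^{(j)},\quad j\ge1 .$$
These probabilities add up to at most $\sum_ja_j\mu_j\le1/2$. Assign the remaining probability $f_*(r)\ge1/2$ to $U=e_1$. Then $c(r,\omega)=f_\omega(r)/\pi_\omega$ for $\omega\in\Omega^{(j)}$, and $c(r,e_1)\le2$. Hence
$$\EE\{\exp\psi(c(R,U))\}\le e^{\psi(2)}+\sum_ja_j\mu_j<\infty,$$
and $X=RU\in\cP(H,\psi)$. By monotone convergence, the law of $U$ given $R=r$ converges in total variation as $r\downarrow0$. So does, therefore, its law given $R\le u$. Finally, for $v_1\ne0$,
$$F_v(u)=\sum_ja_j\Phi_v^{(j)}(u)+\int_{(0,\,u/|v_1|]}f_*(r)\,dH(r).$$
The integral equals $(1+o(1))f_*(0+)|v_1|^{-\gamma}H(u)$ and thus lies in $RV_\gamma$. Since $\kappa\le\gamma$, we conclude that $F_v\in RV_{\kappa(v)}$ a.e. \QED

\pf{Proposition \ref{pr:meagre}} The set is covered by countably many sets of the form
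$$\{v\in\cD_X\cap\Sp:\ \kappa_X(v)<\gamma,\ F_v(u)\le Ku^a\text{ for all }u>0\},\qquad a>1 .$$
Suppose that one of them is dense in a non-empty open set $O\subset\Sp$. By Fatou's lemma, $\PP\{|\ip vX|<u\}\le Ku^a$ for all $v\in O$. If $x\neq0$ is orthogonal to a point of $O$, then
$$\liminf_{u\downarrow0}u^{-1}\sigma\{v\in O:|\ip vx|<u\}>0 .$$
Integrating over $O$ and using Fatou's lemma again, we see that almost surely $X$ is orthogonal to no point of $O$. So for each $v\in O$ the variable $|\ip vU|$ is bounded away from 0. This forces $\kappa_X=\gamma$ on $\cD_X\cap O$, a contradiction. \QED

\pf{Corollary \ref{cor:min}} Take $X$ from Theorem \ref{th:flex}, and let $V=\{v\in\Sp:F_v\in RV_{\kappa(v)}\}$. For $v\in V$ we have $nF_v(xu_n(v))\to x^{\kappa(v)}$ and $u_n(v)=n^{-1/\kappa(v)+o(1)}$. Fix $x_1,\ldots,x_m>0$, and let $E_{ni}$ be the event $|\ip{v_i}X|\le x_iu_n(v_i)$. Two non-parallel vectors span $\R^2$, and $\kappa<\gamma$. Hence for $i\ne j$
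$$\PP\{E_{ni}\cap E_{nj}\}\le H\bigl(K\max(u_n(v_i),u_n(v_j))\bigr)=o(1/n).$$
By Bonferroni's inequalities, $(1-\PP\{\bigcup_iE_{ni}\})^n\to\exp(-\sum_ix_i^{\kappa(v_i)})$, as claimed. \QED

\pf{Proposition \ref{pr:polar}} Necessity is the bounded case of Theorem \ref{th:rigid}. If $\kappa=\gamma$ a.e., take $X=Re_1$. Otherwise cover almost all of $\{\kappa=1\}$ by compact subsets $V_j=-V_j$ of positive measure. Let $U^{(j)}$ be independent of $R$ and uniformly distributed on the rotation of $V_j$ by a right angle.

At a density point $v$ of $V_j$ we have $|\ip v{U^{(j)}}|\in RV_1$. Since $\gamma>1$, \eqref{breiman} gives $R|\ip v{U^{(j)}}|\in RV_1$. For $v\notin V_j$ the factor $|\ip v{U^{(j)}}|$ is bounded away from 0, and \eqref{breiman} gives the index $\gamma$. By Lemma \ref{lem:mix}, a mixture of the vectors $RU^{(j)}$ has index function $\kappa$. This mixture is polar with radial df $H$. \QED

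\end{document}
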